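# Optimality of Margin Maximization Beyond SVM: Exact Rates and a Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

From $m$ examples with margin $\gamma$, the support vector machine attains the minimax error rate $1/(\gamma^2m)$, while an arbitrary hyperplane with that margin can lose a logarithmic factor. We determine how much of this advantage survives when the margin is maximized over a nonconvex homogeneous model, such as a neural network with fixed hidden layers. The answer depends on smoothness. If the gradient in the parameters is $\frac12$-Hölder, then max-margin classifiers have error $O((\gamma^{-2}+\log(1/\delta))/m)$ in any input dimension. The exponent $\frac12$ cannot be lowered, and for $m\ge\gamma^{-3}$ we find the exact rate at every smaller exponent. In particular, max-margin two-layer ReLU networks of any fixed width at least four, and the multiple-instance SVM with bags of size two, have worst-case error $\Theta(\min\{\gamma^{-2},\sqrt{\log m}\}/(\gamma^2m))$. This is strictly worse than minimax, and strictly better than any uniform margin bound. For differentiable models we also bound the error of stationary points of the margin problem, which arise as limits of gradient flow.

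*Keywords:* Statistical learning theory; Margin bound; Support vector machine; Neural network; Multiple-instance learning; Minimax rate

## 1. Introduction

Consider $m$ i.i.d. examples in the unit ball that are linearly separable with margin $\gamma$. In high dimension, no learner can guarantee with probability $1-\delta$ an error of smaller order than [1, 2]

$$\frac1m\left(\frac1{\gamma^2}+\log\frac1\delta\right).\tag{1}$$

Having a large margin does not suffice to attain (1). The worst hyperplane with margin $\gamma$ on the sample can have error of order [3, 4]

$$\frac1m\left(\frac{\log(m\gamma^2)}{\gamma^2}+\log\frac1\delta\right).\tag{2}$$

*Maximizing* the margin does suffice. Vapnik and Chapelle [5] and Hanneke and Kontorovich [1] proved the corresponding statement in expectation, and [1] asked for a high-probability version. The dimension-based form was settled in [6]. The margin-based form (1) was stated in [7], and an independent proof for hyperplanes through the origin was recently given in [8].

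These arguments all concern a convex program. Margin maximization is also the training principle of many nonconvex models, including multiple-instance and latent SVMs [9, 10], polytopes [11], and homogeneous neural networks. For networks, weakly regularized loss minimizers approach the maximum margin [12], and gradient flow approaches stationary points of the margin problem [13]. To our knowledge, the distribution-free margin bounds available for these models (e.g., [11, 14, 15, 16]) hold uniformly over all large-margin parameters. They therefore cannot improve on (2) once the model contains the hyperplanes. The proof in [1] moves much of the analysis of SVM from the dual space to the primal, which suggests asking whether convexity is needed at all.

*Main results.* It is not. What matters is an order of smoothness $p$ of the model in its parameters, where $p=1$ means Lipschitz and $p>1$ means that the gradient is $(p-1)$-Hölder. First, we show that for $1\le p\le 3/2$ the max-margin classifier has error

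$$O\left(\frac1m\left(\frac1{\gamma^2}+\min\left\{\frac1{\gamma^{6/p-2}},\ \frac{\log^{1-p/2}(2+m\gamma^2)}{\gamma^{3-p}}\right\}+\log\frac1\delta\right)\right).\tag{3}$$

At $p=3/2$, and hence for all smoother models, this is the minimax rate (1). The optimality of SVM thus extends, for example, to deep networks with squared ReLU activations. For networks, the constant in (3) depends on the activation and the hidden layers, but not on the input dimension.

Second, we show that (3) is tight for every $p<3/2$, however ties are broken. So $3/2$ is the exact threshold for optimality. At $p=1$ the lower bound holds for the multiple-instance SVM and for ordinary two-layer ReLU networks. These lose a factor of exactly $\min\{\gamma^{-2},\sqrt{\log m}\}$ against the best learner, up to constants.

Finally, for $p>1$ we prove a weaker bound for stationary points. It matches (1) as long as $\log m\le\gamma^{1-p}$.

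## 2. Definitions and Notation

We write $[m]=\{1,\ldots,m\}$ and $s_+=\max\{s,0\}$. The Euclidean unit ball is $\mathbb B$, the standard basis vectors are $\mathbf e_0,\mathbf e_1,\ldots$, and $h$ is the binary entropy in nats. The letter $C$ denotes universal constants that may change between occurrences.

A *model* is a measurable function $f:\mathbb R^n\times\mathcal X\to\mathbb R$. The parameter $\mathbf w$ classifies $x$ by the sign of $f(\mathbf w,x)$, and its error is $\mathrm{err}(\mathbf w)=\mathbb P(Yf(\mathbf w,X)\le0)$. All errors in our lower-bound constructions will be strict.

**Definition 1** (Regular Models). *Let $t\ge2$ and $p\in[1,3/2]$. A model is $(t,p)$-regular if there is an $r\ge1$, and for each $x$ a nonempty set $A_x=-A_x\subset\mathbb B$ of at most $t$ vectors, such that the following hold with $|\mathbf v|_x=\max_{\mathbf a\in A_x}\langle\mathbf a,\mathbf v\rangle$.*

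*(i) $f(c\mathbf w,x)=c^rf(\mathbf w,x)$ for all $c\ge0$ and all $\mathbf w$.*

*(ii) $|f(\mathbf w,x)-f(\mathbf w',x)|\le|\mathbf w-\mathbf w'|_x$ for $\mathbf w,\mathbf w'\in\mathbb B$.*

*(iii) If $p>1$, then $f(\cdot,x)$ is differentiable, and for $\mathbf w,\mathbf w'\in\mathbb B$,*
$$|f(\mathbf w,x)-f(\mathbf w',x)-\langle\nabla f(\mathbf w',x),\mathbf w-\mathbf w'\rangle|\le|\mathbf w-\mathbf w'|_x^p.$$

Dividing $f$ by a constant only rescales the margins, so our results also apply when (ii) and (iii) hold up to a constant factor.

*Examples.* All input vectors below lie in $\mathbb B$.

- The linear model $\langle\mathbf w,\mathbf x\rangle$ is $(2,3/2)$-regular.
- The multiple-instance or latent model $\max_{j\le J}\langle\mathbf w,\mathbf x_j\rangle$ is $(2J,1)$-regular. Polytopes correspond to placing $J$ copies of one input in disjoint coordinate blocks.
- A fully connected network without biases and with activation $s\mapsto s_+^a$, $a\ge1$, is $(t,\min\{a,3/2\})$-regular after rescaling (Lemma 14).
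- For $p\in[1,3/2]$, define
$$F_p(\mathbf w,(\mathbf x,\mathbf x'))=\mathrm{sign}(\langle\mathbf w,\mathbf x\rangle)\,|\langle\mathbf w,\mathbf x\rangle|^p+|\langle\mathbf w,\mathbf x'\rangle|^p.$$
This is a one-filter network with activation $s_+^p$ on the patches $\pm\mathbf x,\pm\mathbf x'$, and $F_p/3$ is $(4,p)$-regular. The model $F_1$ is the multiple-instance model on the bag $\{\mathbf x+\mathbf x',\mathbf x-\mathbf x'\}$.

### 2.1. Max-Margin Parameters

For a dataset $\mathcal D=((x_i,y_i))_i$, put $g_i(\mathbf w)=y_if(\mathbf w,x_i)$. The *margin* of $\mathbf w$ is $\min_ig_i(\mathbf w)$. We write $\mathcal D_{-B}$ for $\mathcal D$ with the indices in $B$ removed.

**Definition 2** (Maximizers and Stationary Points). *A parameter $\mathbf w\in\mathbb B$ with margin $\gamma>0$ is a* maximizer *if no parameter in $\mathbb B$ has a larger margin. For $p>1$, it is* stationary *if $\|\mathbf w\|=1$ and $\mathbf w=\sum_i\alpha_i\nabla g_i(\mathbf w)$ for some $\alpha_i\ge0$ that vanish unless $g_i(\mathbf w)=\gamma$.*

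Maximizers are unit vectors by homogeneity, and need not be unique. A *max-margin rule* is a measurable map from samples to $\mathbb B$ that returns a maximizer whenever one exists. A distribution *has margin $\gamma$* if some $\mathbf w^\star\in\mathbb B$ satisfies $Yf(\mathbf w^\star,X)\ge\gamma$ almost surely.

## 3. Main Results

### 3.1. Upper Bounds

Fix a $(t,p)$-regular model and any distribution. Let $\hat{\mathbf w}\in\mathbb B$ be any measurable function of $m$ i.i.d. examples, and let $\hat\gamma$ be its margin on them. Define

$$\Gamma(\gamma,m)=\frac{\ln t}{\gamma^2}+\min\left\{\frac{\ln t}{\gamma^{6/p-2}},\ \frac{(\ln t)^{p/2}\ln^{1-p/2}(2+m\gamma^2)}{\gamma^{3-p}}\right\},$$

$$\Gamma'(\gamma,m)=\frac{\ln t}{\gamma^2}+\frac{\ln(tm)}{\gamma^{3-p}}.$$

**Theorem 3.** *With probability at least $1-\delta$, if $\hat{\mathbf w}$ is a maximizer then*
$$\mathrm{err}(\hat{\mathbf w})\le\frac Cm\left(\Gamma(\hat\gamma,m)+\ln\frac1\delta\right).$$
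*If the distribution has margin $\gamma$, every max-margin rule has expected error at most $C\,\Gamma(\gamma,m)/m$.*

*Remark.* For $p=3/2$ we have $\Gamma\le2\gamma^{-2}\ln t$, and the linear case recovers the bound of [8] for inputs in $\mathbb B$. For every $p$ we have $\Gamma\le2\gamma^{-4}\ln t$. So at a fixed margin, every regular model has max-margin error $O(1/m)$, in contrast with (2).

**Theorem 4.** *Let $p>1$. With probability at least $1-\delta$, if $\hat{\mathbf w}$ is stationary then*
$$\mathrm{err}(\hat{\mathbf w})\le\frac Cm\left(\Gamma'(\hat\gamma,m)+\ln\frac1\delta\right).$$

Both theorems are proved in Section 5. We do not claim that Theorem 4 is tight.

### 3.2. Lower Bounds

Put $\Delta_p=\min\{\gamma^{2-6/p},\ \gamma^{p-3}(\ln m)^{1-p/2}\}$.

**Theorem 5.** *Let the model be $F_p$ with $1\le p<3/2$, or the two-layer ReLU network $\sum_{k=1}^Ho_k\langle\mathbf u_k,\mathbf x\rangle_+$ with $H\ge4$ and both layers trained (in which case $p=1$). There is a $c>0$, depending at most on $H$, with the following property. Suppose $\gamma\le c$, $m\ge\gamma^{-3}$ and $\Delta_p\ge1/(c\gamma^2)$. Then, in some input dimension, there is a distribution with margin $\gamma$ under which, with probability at least $1/2$, every maximizer has error at least $c\Delta_p/m$.*

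When $\Delta_p<1/(c\gamma^2)$, the minimax lower bound already matches Theorem 3. We obtain the following corollary, proved in Appendix B.

**Corollary 6.** *Let $\gamma$ be sufficiently small and $m\ge\gamma^{-3}$. Consider the worst-case expected error over all input dimensions and all distributions with margin $\gamma$. For each model below, the best learner has error $\Theta(1/(\gamma^2m))$, and every max-margin rule has error of the order shown. Constants may depend on the activation and the hidden layers.*

| Model | Max-margin error |
|---|---|
| Networks with activation $s_+^a$, $a\ge3/2$, and hidden widths at least $2$ | $1/(\gamma^2m)$ |
| $F_p$ with $1\le p<3/2$ | $(\gamma^{-2}+\Delta_p)/m$ |
| Two-layer ReLU networks of width at least $4$; multiple-instance SVM with bags of size $2$ | $\min\{\gamma^{-2},\sqrt{\ln m}\}/(\gamma^2m)$ |

For $p<3/2$ and large $m$, the ratio to the minimax rate is of order $\gamma^{4-6/p}$, which is unbounded. For $1<p<3/2$ a loss appears only when $m$ is exponential in a power of $1/\gamma$. For ReLU it is already present at $m=\gamma^{-3}$.

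## 4. Splitting Families of Witnesses

Fix a $(t,p)$-regular model, a dataset of $N$ examples, and $\gamma\in(0,1]$. A *witness* for $B\subseteq[N]$ is a vector $\mathbf w_B\in\mathbb B$ with $g_i(\mathbf w_B)\le0$ for $i\in B$ and $g_i(\mathbf w_B)\ge\gamma$ for $i\notin B$. A *family* is a nonempty collection $\mathcal G$ of sets, each with a fixed witness. With $B$ uniform on $\mathcal G$, define

$$\bar{\mathbf w}=\mathbb E\mathbf w_B,\qquad V(\mathcal G)=\mathbb E\|\mathbf w_B-\bar{\mathbf w}\|^2,\qquad\pi_i=\mathbb P(i\in B),\qquad Z_i=|\mathbf w_B-\bar{\mathbf w}|_{x_i}.$$

A *split* partitions $\mathcal G$ into families $\mathcal G_0,\mathcal G_1$ of relative sizes $1-\pi,\pi$. It satisfies

$$\ln|\mathcal G|=h(\pi)+(1-\pi)\ln|\mathcal G_0|+\pi\ln|\mathcal G_1|.\tag{4}$$

Its *gain* is $V(\mathcal G)-(1-\pi)V(\mathcal G_0)-\pi V(\mathcal G_1)$. By the law of total variance, the gain is at least $\pi\|\bar{\mathbf w}_1-\bar{\mathbf w}\|^2$, where $\bar{\mathbf w}_1$ is the mean over $\mathcal G_1$.

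**Definition 7** (Concentrated Families). *For $\lambda>0$, a family is $\lambda$-concentrated if $\mathbb P(\langle\mathbf a,\mathbf w_B-\bar{\mathbf w}\rangle\ge s)\le e^{1-\lambda s^2}$ for all $\mathbf a\in\mathbb B$ and $s>0$.*

**Lemma 8.** *Put $q=et\exp(-\lambda\gamma^2/4)$.*

*(i) If $\mathcal G$ is not $\lambda$-concentrated, it has a split for which $h(\pi)$ is at most $\lambda$ times the gain.*

*(ii) If $\mathcal G$ is $\lambda$-concentrated, then $\mathbb P(Z_i\ge\gamma/2)\le q$ for all $i$, and $\ln|\mathcal G|\le2N\sqrt q$.*

*(iii) If $\mathcal G$ is $\lambda$-concentrated and $q<1/2$, then*
$$\mathbb EZ_i^p\le\Big(\frac{4\ln t}\lambda\Big)^{p/2},\qquad\mathbb E\max_iZ_i^p\le\Big(\frac{4\ln(tN)}\lambda\Big)^{p/2},\qquad\mathbb E\big[Z_i\mathbb 1[Z_i\ge\gamma/2]\big]\le\gamma q.$$

*Proof.* (i) Let $\mathcal G_1$ be an event $\{\langle\mathbf a,\mathbf w_B-\bar{\mathbf w}\rangle\ge s\}$ of probability $\pi>e^{1-\lambda s^2}$. The inner product has mean zero, so $\pi<1$. The gain is at least $\pi s^2$, and $h(\pi)\le\pi\ln(e/\pi)\le\lambda\pi s^2$.

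(ii) A union bound over $A_{x_i}$ gives
$$\mathbb P(Z_i\ge s)\le et\,e^{-\lambda s^2},\tag{5}$$
and hence the first claim. If $g_i(\bar{\mathbf w})\ge\gamma/2$, then $i\in B$ forces $Z_i\ge\gamma/2$. Otherwise $i\notin B$ forces it. Thus $\min\{\pi_i,1-\pi_i\}\le q$. Subadditivity of entropy and the inequality $h(u)\le2\sqrt u$ give $\ln|\mathcal G|\le\sum_ih(\pi_i)\le2N\sqrt q$.

(iii) Integrating (5) gives $\mathbb EZ_i^2\le\ln(e^2t)/\lambda\le4\ln t/\lambda$, and Jensen's inequality gives the first bound. The second follows in the same way with $tN$ in place of $t$. By (5), the third expectation is at most $q(\gamma/2+1/(\lambda\gamma))$, and $q<1/2$ implies $\lambda\gamma^2>4$. □

## 5. Max-Margin Error Bounds

We first describe what the proof takes from earlier work. In [1], leave-one-out mistakes are counted by comparing primal solutions and bounding Lagrange multipliers from below. In [8], leave-$k$-out mistake sets are counted by an induction that charges entropy to a concave function of the variance of the solutions. We use that inductive scheme, its treatment of frequently deleted points, and its ghost-sample identity. Trading entropy for variance is also familiar from measure decompositions [17].

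The induction in [8] splits on whether a point is deleted. For a nonlinear model such a split need not reduce the variance. We instead split by halfspaces in parameter space until the solutions are concentrated. Smoothness then makes their mean nearly feasible. Since the mean is shorter than the solutions, optimality forces their variance to be small. For maximizers, this argument uses no multipliers.

### 5.1. Bounding the Number of Leave-$k$-out Mistake Sets

**Definition 9** (Mistake Sets). *Let $1\le k<N$. A $k$-element set $B\subset[N]$ is a* mistake set *if some maximizer $\mathbf w_B$ for $\mathcal D_{-B}$ has margin $\gamma_B\in[\gamma,2\gamma]$ and satisfies $g_i(\mathbf w_B)\le0$ for all $i\in B$.* Stationary mistake sets *are defined in the same way, with stationary points in place of maximizers.*

We always take this $\mathbf w_B$ as the witness of $B$.

**Theorem 10.** *There are at most $\exp(2k+C\,\Gamma(\gamma,N))$ mistake sets. If $p>1$, there are at most $\exp(2k+C\,\Gamma'(\gamma,N))$ stationary mistake sets.*

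To treat both cases together, put $T=t$ in the first and $T=tN$ in the second. The next lemma is the only place where optimality is used.

**Lemma 11.** *Let $\mathcal G$ be a $\lambda$-concentrated family of mistake sets, or of stationary mistake sets. Suppose $q<1/2$ and every $\pi_i$ lies in $[0,1/2]\cup\{1\}$. Then*
$$V(\mathcal G)\le\frac2\gamma\Big(\frac{4\ln T}\lambda\Big)^{p/2}+8q.$$

*Proof.* Put $V=V(\mathcal G)$, $\bar\gamma=\mathbb E\gamma_B$ and $\varepsilon=(4\ln t/\lambda)^{p/2}+4\gamma q$. We first show that
$$g_i(\bar{\mathbf w})\ge\bar\gamma-\varepsilon\qquad\text{whenever }\pi_i<1.\tag{6}$$
For such $i$ we have $\pi_i\le1/2$ and $\mathbb P(Z_i\ge\gamma/2)<1/2$. Hence some $B\not\ni i$ has $Z_i<\gamma/2$, and so $g_i(\bar{\mathbf w})\ge\gamma/2$. It follows that every $B\ni i$ has $Z_i\ge\gamma/2$ and
$$g_i(\mathbf w_B)\ge\gamma/2-Z_i\ge2\gamma-4Z_i.$$
Every $B\not\ni i$ has $g_i(\mathbf w_B)\ge\gamma_B$. In both cases,
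$$g_i(\mathbf w_B)\ge\gamma_B-4Z_i\mathbb 1[Z_i\ge\gamma/2].$$
On the other hand, $\mathbb Eg_i(\mathbf w_B)\le g_i(\bar{\mathbf w})+\mathbb EZ_i^p$. For $p=1$ this follows from Definition 1(ii). For $p>1$ it follows from Definition 1(iii) at $\mathbf w'=\bar{\mathbf w}$, because the linear term has mean zero. Lemma 8(iii) now gives (6).

*Maximizers.* Choose $B\in\mathcal G$ with $\gamma_B\le\bar\gamma$. If $\bar{\mathbf w}\ne\mathbf 0$, the vector $\bar{\mathbf w}/\|\bar{\mathbf w}\|$ has margin at most $\gamma_B$ on $\mathcal D_{-B}$. So some $i\notin B$ satisfies
$$g_i(\bar{\mathbf w})\le\|\bar{\mathbf w}\|^r\gamma_B\le\|\bar{\mathbf w}\|\bar\gamma.$$
This also holds if $\bar{\mathbf w}=\mathbf 0$. The witnesses are unit vectors, so $\|\bar{\mathbf w}\|=\sqrt{1-V}\le1-V/2$. As $\pi_i<1$, (6) yields $\varepsilon\ge\gamma V/2$, which is the claim.

*Stationary points.* Fix $B$ and write $\mathbf w_B=\sum_{i\notin B}\alpha_i\nabla g_i(\mathbf w_B)$ as in Definition 2. Euler's identity $\langle\nabla g_i(\mathbf w),\mathbf w\rangle=rg_i(\mathbf w)$ gives $\sum_i\alpha_i=1/(r\gamma_B)$. Definition 1(iii) at $\mathbf w'=\mathbf w_B$, together with (6), gives
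$$\langle\mathbf w_B,\mathbf w_B-\bar{\mathbf w}\rangle\le\sum_{i\notin B}\alpha_i\big(\gamma_B-g_i(\bar{\mathbf w})+Z_i^p\big)\le\frac{\gamma_B-\bar\gamma}{r\gamma_B}+\frac{\varepsilon+\max_iZ_i^p}\gamma.$$
The left side has mean $V$. The first term on the right has nonpositive mean, since $\bar\gamma\,\mathbb E[1/\gamma_B]\ge1$. Lemma 8(iii) completes the proof. □

*Proof of Theorem 10.* For $v\in(0,1]$ define
$$\lambda_1(v)=\frac4{\gamma^2}\ln\frac{48t}v,\qquad\lambda_2(v)=4\Big(\frac4{\gamma v}\Big)^{2/p}\ln T,\qquad\lambda_3=\frac8{\gamma^2}\ln(2+N\gamma^2).$$
Put $\Lambda=\min\{\lambda_2(\gamma^2/4),\lambda_3\}$, and
$$\lambda(v)=\lambda_1(v)+\min\{\lambda_2(v),\Lambda\},\qquad\Phi(v)=\int_0^v\lambda(u)\,du.$$
We show by induction on $|\mathcal G|$ that every family of mistake sets of the given kind satisfies
$$\ln|\mathcal G|\le\Phi(V(\mathcal G))+2\Big(k-\Big|\bigcap\mathcal G\Big|\Big)+\gamma^{-2}.\tag{7}$$

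This is clear for singletons, so let $|\mathcal G|\ge2$ and $V=V(\mathcal G)$. By Definition 1(ii), witnesses of distinct sets are at distance at least $\gamma$. Since $V$ is half the expected squared distance between two independent witnesses, $V\ge\gamma^2/4$. Since $\lambda$ is nonincreasing, a split with gain $\xi$ satisfies
$$(1-\pi)\Phi(V(\mathcal G_0))+\pi\Phi(V(\mathcal G_1))\le\Phi(V-\xi)\le\Phi(V)-\lambda(V)\xi.\tag{8}$$
Passing to a subfamily cannot shrink the common intersection. There are three cases.

*Case 1: some $\pi_i$ lies in $(1/2,1)$.* Split according to whether $i\in B$. The common intersection grows in the part containing $i$, which saves $2\pi_i>h(\pi_i)$. So (7) follows from (4), (8) and the induction hypothesis.

*Case 2: $\mathcal G$ is not $\lambda(V)$-concentrated.* Take the split of Lemma 8(i). It has $h(\pi)\le\lambda(V)\xi$, and (7) follows in the same way.

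*Case 3: neither of these holds.* Lemma 11 applies with $\lambda=\lambda(V)$, because $\lambda\ge\lambda_1(V)$ gives $q\le eV/48$. If $\lambda\ge\lambda_2(V)$, the lemma yields $V\le V/2+eV/6<V$, which is impossible. Since $\lambda_2(V)\le\lambda_2(\gamma^2/4)$, we must therefore have $\lambda=\lambda_1(V)+\lambda_3$. Then $q\le(e/48)(2+N\gamma^2)^{-2}$, and Lemma 8(ii) gives $\ln|\mathcal G|\le\gamma^{-2}$.

This proves (7), and it remains to bound $\Phi(1)$. The integral of $\lambda_1$ is $4\gamma^{-2}\ln(48et)$. Extending $\lambda_2$ to all $v>0$, we have
$$\int_0^\infty\min\{\lambda_2(v),\Lambda\}\,dv=\frac2{2-p}\cdot\frac4\gamma\,(4\ln T)^{p/2}\Lambda^{1-p/2}.$$
Substituting the two values in the definition of $\Lambda$, this is at most
$$C\min\left\{\gamma^{2-6/p}\ln T,\ \gamma^{p-3}(\ln T)^{p/2}\ln^{1-p/2}(2+N\gamma^2)\right\}.$$
For $T=t$ we obtain $\Gamma$. For $T=tN$ we obtain $\Gamma'$, since $2+N\gamma^2\le tN$. □

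### 5.2. Proof of the error bounds

*Proof of Theorems 3 and 4.* We prove Theorem 3. The proof of Theorem 4 is identical, with stationary points and $\Gamma'$.

Let $E_\gamma$ be the event that $\hat{\mathbf w}$ is a maximizer with $\hat\gamma\in[\gamma,2\gamma]$. Fix $k\in[m]$ and draw $m+k$ i.i.d. examples. For a $k$-element set $B$, run the rule on $\mathcal D_{-B}$. The probability that $E_\gamma$ occurs and all of $B$ is misclassified equals $\mathbb E[\mathbb 1[E_\gamma]\,\mathrm{err}(\hat{\mathbf w})^k]$, whichever $B$ was chosen. When this happens, $B$ is a mistake set. Summing over $B$ and applying Theorem 10,
$$\mathbb E\big[\mathbb 1[E_\gamma]\,\mathrm{err}(\hat{\mathbf w})^k\big]\le\frac{e^{2k+C\Gamma(\gamma,2m)}}{\binom{m+k}k}\le e^{C\Gamma(\gamma,2m)}\Big(\frac{e^2k}m\Big)^k.$$
Markov's inequality gives
$$\mathbb P\big(E_\gamma,\ \mathrm{err}(\hat{\mathbf w})>e^3k/m\big)\le e^{C\Gamma(\gamma,2m)-k},$$
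which also holds trivially for $k>m$.

Apply this with $\gamma=2^{-j}$ and $k=\lceil C\Gamma(2^{-j},2m)+\ln(2^{j+1}/\delta)\rceil$ for each integer $j\ge0$. The failure probabilities sum to at most $\delta$. Margins are at most $1$ by Definition 1, so a maximizer has $2^{-j}\le\hat\gamma\le2^{1-j}$ for some $j$. For this $j$, both $\Gamma(2^{-j},2m)$ and $j+1$ are at most $C\,\Gamma(\hat\gamma,m)$. This proves the first claim.

Finally, $\Gamma$ is nonincreasing in $\gamma$, because $\ln(2+u)/u$ is decreasing. The bound in expectation follows by integrating the tail. □

## 6. Max-Margin Lower Bounds

We construct examples on which the margin is maximized only by parameters that encode a sign pattern. Other examples ensure that every pattern causes errors. The target encodes no pattern and has a slightly smaller margin. As in the coupon-collector lower bounds for consistent learners [18], the sample misses the errors of some pattern, and the maximizer is forced onto such a pattern.

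### 6.1. Reduction to sign patterns

Fix positive integers $d,\ell$ and put $M=d\ell$. We divide $\mathbf s\in\{\pm1\}^M$ into blocks $\mathbf s_1,\ldots,\mathbf s_d$ of length $\ell$. For $\mathbf c,\mathbf c'\in\{\pm1\}^\ell$, put $\mathrm{cor}(\mathbf c,\mathbf c')=\langle\mathbf c,\mathbf c'\rangle/\ell$. Let $\mathbf c^{(j)}\in\mathbb R^M$ equal $\mathbf c$ on block $j$ and zero elsewhere.

**Definition 12** (Traps). *A $(\gamma,d,\ell)$-trap consists of at most $2M+2$* core *examples, whose maximum margin we denote by $\gamma^*$, and* probe *examples $z(j,\mathbf c,\tau)$ for $j\in[d]$, $\mathbf c\in\{\pm1\}^\ell$ and $\tau\in\{3/4,7/8\}$, with the following properties.*

*(a) Some parameter in $\mathbb B$ has margin at least $\gamma$ on all these examples.*

*(b) For each $\mathbf s$, some parameter in $\mathbb B$ has margin at least $\gamma^*$ on the core and on all probes with $|\mathrm{cor}(\mathbf s_j,\mathbf c)|\le\tau-1/8$.*

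*(c) For each maximizer of the core, there is an $\mathbf s$ such that the maximizer misclassifies all probes with $\mathrm{cor}(\mathbf s_j,\mathbf c)>\tau$.*

**Lemma 13.** *Let $c_0=1/256$ for $F_p$, and $c_0=1/(10^4H)$ for the ReLU network. A $(\gamma,d,\ell)$-trap exists whenever*
$$\gamma\le c_0\qquad\text{and}\qquad\gamma^{-2}<M\le c_0\,\ell^{1-p/2}\gamma^{p-3}.\tag{9}$$

We prove the lemma in Sections 6.2 and 6.3.

*Proof of Theorem 5.* Throughout, $\gamma$ is sufficiently small in terms of $c_0$. Put
$$\ell=\Big\lfloor\min\Big\{\frac{\ln m}{10},\ c_0^2\gamma^{2-6/p}\Big\}\Big\rfloor,\qquad d=\big\lfloor c_0\,\ell^{-p/2}\gamma^{p-3}\big\rfloor.$$
The second term in the minimum ensures $d\ge1$. Since $\Delta_p=\gamma^{p-3}\min\{\ln m,\gamma^{2-6/p}\}^{1-p/2}$, we have $M\ge c_1\Delta_p$ for some $c_1>0$ depending only on $c_0$. With $c<c_1/50$, condition (9) holds and a trap exists. The assumption $m\ge\gamma^{-3}$ also gives
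$$\ell\ge\tfrac14\ln(1/\gamma),\qquad2^\ell\le m^{1/10},\qquad d\le\gamma^{-2}\le\min\{m^{2/3},e^{8\ell}\}.$$

*The distribution.* Let $\mathcal C\subset\{\pm1\}^\ell$ be a maximal set whose distinct members have $|\mathrm{cor}|\le5/8$. Maximality and Hoeffding's inequality give $|\mathcal C|\ge\frac12e^{25\ell/128}\ge e^{\ell/6}$. We use two kinds of examples.

- The *light* examples are the probes $z(j,\pm\mathbf c,3/4)$ with $\mathbf c\in\mathcal C$. Each has mass $\omega=\ell/(50m)$. Their total mass is at most $d2^\ell\omega\le1/2$.
- The *heavy* examples are the core and the probes $z(j,\mathbf c,7/8)$ for which $|\mathrm{cor}(\mathbf c,\mathbf c')|\le3/4$ for all $\mathbf c'\in\mathcal C$. They share the remaining mass equally. There are at most $5d2^\ell\le m^{4/5}$ of them.

By (a), this distribution has margin $\gamma$.

*The sample.* Some heavy example is missed with probability at most $m^{4/5}\exp(-m^{1/5}/2)\le1/4$. Both members of a given light pair $z(j,\pm\mathbf c,3/4)$ are missed with probability $(1-2\omega)^m\ge e^{-\ell/12}$. Multinomial counts are negatively associated [19], so the probability that several disjoint sets are all hit is at most the product of the individual probabilities. Hence the probability that some block has all its light pairs hit is at most
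$$d\,(1-e^{-\ell/12})^{|\mathcal C|}\le\exp(8\ell-e^{\ell/12})\le1/4.$$
With probability at least $1/2$, then, the sample contains every heavy example and misses a light pair $\pm\mathbf c_j$ in each block $j$.

*The error.* On this event, (b) with $\mathbf s=(\mathbf c_1,\ldots,\mathbf c_d)$ gives a parameter with margin $\gamma^*$ on the whole sample. So every maximizer for the sample is a maximizer for the core. Fix one, and let $\mathbf s$ be its pattern from (c).

The probe $z(j,\mathbf s_j,7/8)$ is misclassified, so it is not in the sample and is not heavy. Therefore $|\mathrm{cor}(\mathbf s_j,\mathbf c)|>3/4$ for some $\mathbf c\in\mathcal C$, and a light example of block $j$ is misclassified. This holds for every $j$, so the error is at least $d\omega=M/(50m)\ge c\Delta_p/m$. □

### 6.2. A trap for $F_p$

Write $\mathbf w=(w_0,\mathbf v)\in\mathbb R^{1+M}$. The core consists of the inputs $(\gamma^{1/p}\mathbf e_0,\mathbf e_i)$, $i\in[M]$, with label $+1$. The margin of $\mathbf w$ on the core is
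$$\gamma\,\mathrm{sign}(w_0)|w_0|^p+\min_i|v_i|^p.$$
At a maximizer, $w_0\ge0$ and all the $v_i^2$ equal a common value $u$. The function $\gamma(1-Mu)^{p/2}+u^{p/2}$ is strictly concave. Setting its derivative to zero shows that the maximizers are exactly
$$\mathbf w_{\mathbf s}=a(1,\rho\mathbf s),\quad\mathbf s\in\{\pm1\}^M,\qquad\text{where }\rho=(\gamma M)^{-1/(2-p)},\quad a=(1+M\rho^2)^{-1/2}.$$
Put $\eta=64\gamma\le1/4$. By (9), we have $\rho^p\le\gamma$ and $\rho\sqrt\ell\ge\eta$. In particular $\gamma^*=a^p(\gamma+\rho^p)\le2\gamma a^p$.

The probe $z(j,\mathbf c,\tau)$ has label $-1$ and input
$$\mathbf x=-\tfrac12\mathbf e_0,\qquad\mathbf x'=\tfrac12\Big(1-\eta\tau,\ \frac\eta{\rho\ell}\,\mathbf c^{(j)}\Big).$$
Both vectors lie in $\mathbb B$. The margin of $\mathbf w_{\mathbf s}$ on this probe is
$$(a/2)^p\Big[1-\big(1+\eta(\mathrm{cor}(\mathbf s_j,\mathbf c)-\tau)\big)^p\Big].$$
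If $\mathrm{cor}(\mathbf s_j,\mathbf c)>\tau$, this is negative, which gives (c). If $\mathrm{cor}(\mathbf s_j,\mathbf c)\le\tau-1/8$, it is at least $a^p\eta/32=2\gamma a^p\ge\gamma^*$, which gives (b). The parameter $\mathbf e_0$ has margin $\gamma$ on the core and at least $\eta\tau/4\ge\gamma$ on the probes, which gives (a). □

### 6.3. A trap for two-layer ReLU networks

By the AM–GM inequality and rescaling of neurons, the networks with parameters in $\mathbb B$ are exactly the functions
$$f(\mathbf x)=\sum_{k=1}^H\mu_k\langle\mathbf n_k,\mathbf x\rangle_+,\qquad\|\mathbf n_k\|=1,\quad\sum_k|\mu_k|\le\tfrac12.$$
We identify the maximizers with a dual certificate, a standard device for such networks [12, 20]. We use inputs of norm at most $2$ and a target with margin $2\gamma$. Halving all inputs then gives the lemma.

Put
$$\theta=24\gamma,\qquad\sigma=\frac1{2\theta M},\qquad\epsilon^2=M\sigma^2=\frac1{4\theta^2M},\qquad\kappa=\sqrt{1-\epsilon^2},\qquad\nu=\frac{\sqrt{1+\kappa^2}}\kappa.$$
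By (9), $\epsilon^2<1/4$, and hence $\kappa^2>3/4$ and $1<\nu<2$. We work in $\mathbb R^{2+M}$. The core consists of:

- $\mathbf P_{i,\pm}=(0,\theta,\pm\mathbf e_i)$ for $i\in[M]$, with label $+1$;
- $\mathbf Q=\theta(\kappa,-1,\mathbf 0)$, with label $+1$;
- $\mathbf R=\theta(0,-1,\mathbf 0)$, with label $-1$.

*The certificate.* For a unit vector $\mathbf n=(a,b,\mathbf v)$, define
$$S=\frac1{2M}\sum_{i,\pm}\Big(b\pm\frac{v_i}\theta\Big)_+,\qquad G(\mathbf n)=S+(\kappa a-b)_+-\nu(-b)_+.$$
Then
$$\frac1{2M}\sum_{i,\pm}f(\mathbf P_{i,\pm})+f(\mathbf Q)-\nu f(\mathbf R)=\theta\sum_k\mu_kG(\mathbf n_k).\tag{10}$$
Consider the unit vectors
$$\mathbf n_+=(0,1,\mathbf 0),\qquad\mathbf n_{\mathbf s}=(\kappa,0,\sigma\mathbf s),\qquad\mathbf n_-=-\frac{(1,\kappa,\mathbf 0)}{\sqrt{1+\kappa^2}}.$$
We claim that $|G|\le1$, that $G=1$ only at $\mathbf n_+$ and the $\mathbf n_{\mathbf s}$, and that $G=-1$ only at $\mathbf n_-$.

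If $\kappa a\le b$, the Cauchy–Schwarz inequality gives $G\le S\le\sqrt{b^2+4\epsilon^2\|\mathbf v\|^2}\le1$. Equality throughout requires $\mathbf n=\mathbf n_+$.

If $\kappa a>b$, we use $S\le b_++\sigma\|\mathbf v\|_1$ and $\nu>1$ to get
$$G\le\kappa a+\sigma\|\mathbf v\|_1=\max_{\mathbf s}\langle\mathbf n_{\mathbf s},\mathbf n\rangle\le1.$$
Equality requires $\mathbf n=\mathbf n_{\mathbf s}$ for some $\mathbf s$.

For the lower bound, $G\ge0$ when $b\ge0$. When $b<0$, put $\beta=\nu/(1+\kappa^2)$, which lies in $[0,1]$ because $\kappa^2>3/4$. Then
$$G\ge\beta(\kappa a-b)+\nu b=-\langle\mathbf n_-,\mathbf n\rangle\ge-1.$$
Equality requires $\mathbf n=\mathbf n_-$. This proves the claim.

*The maximizers.* By (10), the margin on the core is at most $\gamma^*:=\theta/(2(2+\nu))$, and $\gamma^*\ge3\gamma$. Put
$$\mu_0=\frac{\gamma^*}{\theta\kappa^2},\qquad\mu_-=\frac{\nu\gamma^*}\theta,\qquad\mu_+=\frac{\gamma^*}\theta\Big(1-\frac{\epsilon^2}{\kappa^2}\Big).$$
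These numbers are positive and sum to $1/2$. Define
$$f_0(\mathbf x)=\mu_+\langle\mathbf n_+,\mathbf x\rangle_+-\mu_-\langle\mathbf n_-,\mathbf x\rangle_+,$$
$$f_{\mathbf s}(\mathbf x)=f_0(\mathbf x)+\frac{\mu_0}2\big(\langle\mathbf n_{\mathbf s},\mathbf x\rangle_++\langle\mathbf n_{-\mathbf s},\mathbf x\rangle_+\big).$$
The network $f_{\mathbf s}$ has four neurons. Its margins on $\mathbf P_{i,\pm}$, $\mathbf Q$ and $\mathbf R$ are $\theta\mu_++\sigma\mu_0/2$, $\theta\kappa^2\mu_0$ and $\theta\mu_-/\nu$. Since $\sigma=2\theta\epsilon^2$, all three equal $\gamma^*$. So $\gamma^*$ is the maximum margin of the core.

Conversely, at any maximizer both sides of (10) equal $\theta/2$. Therefore all core margins equal $\gamma^*$, the total absolute weight is $1/2$, and each neuron with $\mu_k\ne0$ has $G(\mathbf n_k)=\mathrm{sign}(\mu_k)$. The value at $\mathbf Q$ shows that the neurons of the form $\mathbf n_{\mathbf s}$ have total weight $\mu_0$. The value at $\mathbf R$ shows that $\mathbf n_-$ has total weight $-\mu_-$. The remaining weight $\mu_+$ lies on $\mathbf n_+$. Thus every maximizer is $f_0$ plus at most $H$ neurons $\mathbf n_{\mathbf s}$ with positive weights summing to $\mu_0$.

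*The probes.* The probe $z(j,\mathbf c,\tau)$ has label $-1$ and input
$$\mathbf x=\Big(x_1,\ x_2,\ \frac{8H\theta}{\sigma\ell}\,\mathbf c^{(j)}\Big),\qquad x_1=-\frac{8H\theta(\tau-1/8)}\kappa,$$
where $x_2$ is chosen so that $f_0(\mathbf x)=-\gamma^*$. This is possible by continuity, since $f_0\le-\gamma^*$ at $x_2=-\theta$ and $f_0\ge0$ at $x_2=|x_1|/\kappa$. Both $|x_1|$ and $|x_2|$ are then at most $8H\theta\le1/50$. By (9), the last component has norm $16H\theta^2M/\sqrt\ell\le1$. Hence $\|\mathbf x\|\le2$. Moreover,
$$\langle\mathbf n_{\mathbf s},\mathbf x\rangle=8H\theta\big(\mathrm{cor}(\mathbf s_j,\mathbf c)-\tau+1/8\big).$$

If $|\mathrm{cor}(\mathbf s_j,\mathbf c)|\le\tau-1/8$, both neurons $\mathbf n_{\pm\mathbf s}$ are inactive, and $f_{\mathbf s}(\mathbf x)=-\gamma^*$. This gives (b).

Every maximizer has a neuron $\mathbf n_{\mathbf s}$ of weight at least $\mu_0/H\ge\gamma^*/(H\theta)$. If $\mathrm{cor}(\mathbf s_j,\mathbf c)>\tau$, this neuron contributes more than $\gamma^*$, so $f(\mathbf x)>0$. This gives (c).

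Finally, the network $f_0(\mathbf x)+\mu_0\kappa\,(x_1)_+$ has total absolute weight at most $1/2$. Its margin is $\gamma^*$ on $\mathbf Q$, $\mathbf R$ and all probes, and is $\theta\mu_+\ge2\gamma^*/3\ge2\gamma$ on each $\mathbf P_{i,\pm}$. This gives (a), and completes the proof of Lemma 13. □

## Appendix A. Regularity of networks

**Lemma 14.** *Let $f$ be a fully connected network without biases, with activation $s_+^a$, $a\ge1$, and inputs in $\mathbb B$. Put $p=\min\{a,3/2\}$. Then $f/C_0$ is $(t,p)$-regular, where $C_0$ and $t$ depend only on $a$ and the sizes of the hidden layers.*

*Proof.* Homogeneity of some degree $r\ge1$ follows layer by layer. Write $\mathbf w=(W,\mathbf u)$, where $W$ is the first-layer matrix. Then $f(\mathbf w,\mathbf x)=\psi(\Pi_{\mathbf x}\mathbf w)$, where $\Pi_{\mathbf x}\mathbf w=(W\mathbf x,\mathbf u)\in\mathbb R^J$ is a linear map of norm at most $1$. Neither $J$ nor $\psi$ depends on $\mathbf x$ or on the input dimension.

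The function $\psi$ is built from sums, products and the activation. On the unit ball of $\mathbb R^J$ it is therefore Lipschitz, and for $a>1$ its gradient is $(p-1)$-Hölder. Let $A_{\mathbf x}$ consist of the rows of $\Pi_{\mathbf x}$ and their negatives, so that $t=2J$. Then $\|\Pi_{\mathbf x}\mathbf v\|\le\sqrt J\,|\mathbf v|_{\mathbf x}$, which gives Definition 1(ii) and (iii) up to a constant factor. □

## Appendix B. The minimax rate

Call a set of inputs *$\gamma$-shattered* if each of its labelings is realized with margin at least $\gamma$ by some parameter in $\mathbb B$. Let $d_\gamma$ be the largest size of such a set. We use two standard facts about distributions with margin $\gamma$.

- The one-inclusion predictor, applied to the labelings realizable with margin $\gamma$, has expected error at most $d_\gamma/(m+1)$ [21, 22].
- If $d\ge2$ inputs are $\gamma$-shattered and $m\ge d$, every learner has expected error $\Omega(d/m)$ under some such distribution [21] (see also [1, Appendix C]).

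**Lemma 15.** *A $(t,p)$-regular model has $d_\gamma\le12\gamma^{-2}\ln(100t)$. For small $\gamma$ and large enough input dimension, each model in Corollary 6 has $d_\gamma=\Omega(\gamma^{-2})$.*

*Proof.* Give the label $+1$ to each of $d$ shattered inputs. Then all $2^d$ subsets of $[d]$ have witnesses. Put $\lambda=4\gamma^{-2}\ln(100t)$. By Lemma 8(ii), a $\lambda$-concentrated family has $\ln|\mathcal G|\le2d\sqrt{e/100}\le d/3$. Induction using (4) and Lemma 8(i) then gives $\ln|\mathcal G|\le\lambda V(\mathcal G)+d/3$ for every family. Hence $d\ln2\le\lambda+d/3$, and $d\le3\lambda$.

For the lower bound, let $\mathbf s\in\{\pm1\}^d$ and put $\mathbf v=(1,\mathbf s/\sqrt d)$. For $F_p$, use the inputs $(-\mathbf e_0/2,(\mathbf e_0+\mathbf e_i)/2)$ and the parameter $\mathbf v$. For a network, use the inputs $(\mathbf e_0+\mathbf e_i)/2$ and two disjoint paths of neurons. Give these paths first-layer weights $\mathbf v$ and $\mathbf e_0$, interior weights $1$, and output weights $+1$ and $-1$.

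After the parameter is normalized, the output on the $i$th input is $c_2((1+s_i/\sqrt d)^b-1)$, where $c_2>0$ and $b\ge1$ depend only on the model. This has sign $s_i$ and magnitude at least $c_2/\sqrt d$. Take $d=\lfloor c_2^2/\gamma^2\rfloor$. □

*Proof of Corollary 6.* Lemma 15 and the two facts above give the minimax rate $\Theta(1/(\gamma^2m))$, whose lower bound applies in particular to max-margin rules. The upper bounds in the table follow from Theorem 3, Lemma 14 and the examples in Section 2. When $\Delta_p\ge1/(c\gamma^2)$, Theorem 5 supplies the remaining lower bound. Otherwise the tabulated rate is $\Theta(1/(\gamma^2m))$, and the minimax lower bound suffices. □
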